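\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{{\rm T}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pb}{\mathbb P}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cU}{\mathcal U}\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\let\hat\widehat\let\tilde\widetilde
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}
\allowdisplaybreaks
\begin{document}
\begin{center}
{\Large\bfseries Cubic Growth and Optimal First-Order Methods\\[3pt]
for Nonsmooth Sample Average Approximation}
\end{center}
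\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begingroup\small\noindent
For a piecewise linear sample average approximation (SAA) with $n$ scenarios and $p$ variables, subgradient descent is known to converge geometrically down to a distance of about $p/n$ from the SAA solution. We determine what happens below that distance. We treat pinball costs with sub-Gaussian covariates and a Gaussian component in either the covariates or the linear cost. Up to logarithmic factors, the least increase of the objective at distance $\delta\in[1/n,p/n]$ is $n\delta^3/p$. A restarted primal--dual method with constant step sizes attains distance $p/(nT)$ after $T$ updates and identifies the optimal basis after $p$ updates, again up to logarithmic factors. The rate is optimal. For Gaussian data, with $T$ and $n/p$ at most a small power of $p$, every algorithm using $T$ matrix--vector products has error at least a constant multiple of $p/(nT)$. The growth and convergence bounds rest on an exact identity: given the primal and dual solutions, the optimal basis is a determinantal point process.\par
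\endgroup

\section{Introduction}

A sample average approximation (SAA) with piecewise linear scenario costs is a random linear program. \citet{chen} show that, with $n$ scenarios and $p$ variables, it inherits smoothness and strong convexity from the expected objective at distances above $p\log n/n$. Subgradient descent with a constant step size comes within that distance of the SAA solution in $O(\log n)$ updates, but need not converge.

The breakpoints of the objective along a line are only about $1/n$ apart. This leaves a range of distances, from $1/n$ to $p/n$, described neither by the expected objective nor by the linear pieces that meet at the solution. We study the shape of the objective in this range, and ask whether the scale $p/n$ limits one algorithm or all first-order methods.

Our main geometric result is that the growth in this range is cubic. Let $\cL(\theta)=n^{-1}\sum_if(Y_i-Z_i^\tp\theta)+b^\tp\theta$, where $f$ is the pinball loss, and let $\hat\theta$ be its minimizer. We prove that, with high probability,
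\[
c\,\frac{n\delta^3}{p}\leq\min_{|\theta-\hat\theta|=\delta}\cL(\theta)-\cL(\hat\theta)\leq(\log n)^6\,\frac{n\delta^3}{p}
\qquad\text{for all }\ \frac{C\log n}{n}\leq\delta\leq\frac pn .
\]
Both inequalities hold for every distribution in our class. Hence the loss of strong convexity below $p/n$ is typical, and it always occurs with the same exponent. The exponent $3$ was predicted by \citet{aldous} for near-optimal solutions of random matching and traveling salesman problems.

A companion bound for the dual variables determines the cost of passing the scale $p/n$. We give a method with constant step sizes whose output after $T$ updates satisfies
\[
|\theta^{(T)}-\hat\theta|\leq(\log n)^C\,\frac{p}{nT}\,\exp\Big\{-\frac{T}{p(\log n)^C}\Big\}.
\]
We also prove the lower bound $cp/(nT)$ for every algorithm that accesses a Gaussian covariate matrix through $T$ matrix--vector products, when $T$ and $n/p$ are at most $p^c$. The first-order complexity of SAA therefore changes at distance $p/n$, from logarithmic to linear in the inverse accuracy. In this regime, no form of acceleration or smoothing with a polylogarithmic number of updates improves the radius of \citet{chen} by more than logarithmic factors.

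The method is the primal--dual hybrid gradient (PDHG) iteration of \citet{cp} with the restarts of \citet{applegate}. Deterministic analyses bound its iteration count through Hoffman constants or the geometry of level sets \citep{applegate,xf}. The closest probabilistic result is due to \citet{xiong}. For a random linear program with $p$ equations, $n\geq2p$ variables, and a planted basis independent of the matrix, restarted PDHG identifies the basis in $\tilde O(n^{2.5}p^{0.5})$ iterations, or $\tilde O(n^{2.5})$ for Gaussian matrices. It then needs $O(\sqrt{np})$ iterations per digit. The dual of our problem has $p$ equations and $n$ bounded variables, and both counts become $\tilde O(p)$. The models differ, since here the basis is selected by optimization and depends on the matrix.

An exact description of the basis handles this dependence. Conditioning on the optimal basis goes back to \citet{kb} and \citet{dfm}, and \citet{knight} obtains a determinant-weighted limit law for the basic covariates in fixed dimension. We show that, given the primal and dual solutions, the basis is exactly a weighted volume sample of the rows, for every matrix and in every dimension. This limits the number of nearly flat directions at the solution. The nonbasic breakpoints are conditionally independent of these directions and block all of them at once.

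\subsection{Organization and notation}

Section \ref{s:problem} states the model. Section \ref{s:growth} gives the law of the basis and the growth bounds. Section \ref{s:methods} gives the method and the lower bound. All proofs are in the Appendix.

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell_1$ norms, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $|S|$ for cardinality. The matrix $Z$ has rows $Z_i^\tp$, and $Z_S$ retains the rows in $S$. Coordinate vectors are denoted by $e_i$. Throughout,
\[
a=p/n,\qquad \ell=\log n .
\]
Positive constants $c,C$ may change between occurrences. They depend only on the parameters $K$ and $\tau$ below, and $n$ exceeds a threshold depending on the same parameters. Powers of $\ell$ are not optimized.

\section{Problem and regularity conditions}\label{s:problem}

Fix $\tau\in(0,1]$, and let $f(r)=\max\{\tau r,(\tau-1)r\}$ and $\psi(r)=\tau-\mathbb I(r<0)$. For i.i.d.\ scenarios $(Y_i,Z_i)$, the SAA objective is
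\[
\cL(\theta)=\frac1n\sum_{i=1}^nf(Y_i-Z_i^\tp\theta)+b^\tp\theta,\qquad\theta\in\R^p .
\]
Quantile regression, the newsvendor problem with features, and CVaR hedging have this form. Fix a decision $\theta^*$, and write $\varepsilon_i=Y_i-Z_i^\tp\theta^*$ and $\bar b=\E[\psi(\varepsilon_1)Z_1]$. Under the next assumption, $\theta^*$ is the population solution for the linear cost $\bar b$.

\begin{assumption}\label{a:1}
The dimension satisfies $1\leq p\leq n/\ell^3$, and the following hold for a constant $K$.
\begin{enumerate}
\item The conditional density of $\varepsilon_1$ given $Z_1$ is at most $K$, and is at least $1/K$ on $[-2,2]$.
\item For unit vectors $e$, $\E\exp\{(e^\tp Z_1)^2/K^2\}\leq2$ and $\E(e^\tp Z_1)^2\geq1/K$. Also $\Pb(|Z_1|^2<p/K)\leq Ke^{-p/K}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:2}
For some $\sigma\in[1/K,K]$, one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
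\item $b=\bar b+\sigma G_0/\sqrt n$, where $G_0\sim N(0,I_p)$ is independent of the scenarios.
\item $b=\bar b$ and $Z_i=Z_i^0+\sigma G_i$, where $G_i\sim N(0,I_p)$ is independent of $(Z_i^0,\varepsilon_i)$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:2} rules out ties, such as the interval of medians of an even sample. Case (a) allows intercepts and discrete covariates, with a linear cost perturbed at the order of the sampling error. Case (b) includes ordinary quantile regression with Gaussian covariates and independent errors, with no perturbation.

Let $\cU=[\tau-1,\tau]^n$. A decision $\hat\theta$ with residuals $\hat r=Y-Z\hat\theta$ is optimal exactly when some $\hat u\in\cU$ satisfies $\hat u_i\in\partial f(\hat r_i)$ and $Z^\tp\hat u=nb$. Define the basis and the slacks by
\[
B=\{i:\hat r_i=0\},\qquad s_i=\min\{\tau-\hat u_i,\ \hat u_i-\tau+1\}.
\]
We call the problem \emph{nondegenerate} if it has a solution with $|B|=p$, $Z_B$ invertible, and $s_i>0$ on $B$. Then $\hat\theta$ and $\hat u$ are unique.

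\section{The optimal basis and cubic growth}\label{s:growth}

\subsection{Distribution of the optimal basis}

The first result holds for an arbitrary fixed matrix and does not use Assumptions \ref{a:1} and \ref{a:2}.

\begin{theorem}\label{t:basis}
Let $X\in\R^{m\times p}$ have rank $p<m$, and let $q\in\R^p$. Let $Y_i,\beta_i$, $i\leq m$, be mutually independent with densities $\rho_i$ and $g_i>0$. Consider the minimization of $\sum_if(Y_i-X_i^\tp\theta)+(q-X^\tp\beta)^\tp\theta$. Almost surely on the event that a minimizer exists, the problem is nondegenerate. On this event put $x=X\hat\theta$, $y=\hat u+\beta$, and
\[
w_i=\frac{\rho_i(x_i)\int_{\tau-1}^\tau g_i(y_i-u)\,du}{\int\rho_i(x_i+r)\,g_i(y_i-\psi(r))\,dr}.
\]
\begin{enumerate}
\item For every set $S$ of $p$ indices,
\[
\Pb(B=S\mid\hat\theta,y)=\frac{\det(X_S)^2\prod_{i\in S}w_i}{\det(\sum_iw_iX_iX_i^\tp)} .
\]
\item Given $(\hat\theta,y,B)$, the variables $\hat u_i$, $i\in B$, and $\hat r_i$, $i\notin B$, are independent. Their densities are proportional to $g_i(y_i-u)$ on $[\tau-1,\tau]$ and to $\rho_i(x_i+r)g_i(y_i-\psi(r))$, respectively.
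\end{enumerate}
\end{theorem}

The vector $y$ is the dual solution when $\beta_i$ is regarded as part of the slopes of scenario $i$. Either case of Assumption \ref{a:2} supplies such a vector $\beta$, as Appendix \ref{app:cond} shows. Part (i) then implies that $Z_B/\sqrt p$ has $O(\lambda p)$ singular values below $\lambda$, as a square Gaussian matrix does.

\subsection{Growth of the objective}

Write $\Omega(\delta)=\min_{|d|=\delta}\cL(\hat\theta+d)-\cL(\hat\theta)$.

\begin{theorem}\label{t:growth}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold. There are $c,C>0$ such that, for each $k_0\in[1,n/C]$, with probability at least $1-Ce^{-k_0}-n^{-1}$ the problem is nondegenerate and
\begin{enumerate}
\item $\Omega(\delta)\geq c\min\{\delta^3/a,\ \delta^2,\ \delta\}$ for every $\delta\geq Ck_0/n$;
\item $\Omega(\delta)\leq\ell^6\delta^3/a$ for every $\delta\in[1/n,a]$.
\end{enumerate}
\end{theorem}

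The exponent reflects a count of constraints. A move of length $\delta$ meets about $k=n\delta$ nonbasic breakpoints. Avoiding them requires releasing about $k$ basic scenarios. The $k$ cheapest have slacks of order $k/p$, so the move costs about $n^{-1}k(k/p)\delta=\delta^3/a$. Part (ii) also shows that the strong convexity cutoff of \citet{chen} is necessary up to logarithmic factors.

\subsection{A primal--dual error bound}

Write a primal--dual pair as $(\hat\theta+d,\hat u+v)$, and call $v$ \emph{feasible} if $\hat u+v\in\cU$. The centered Lagrangian is $\Lambda(d,v)=v^\tp(\hat r-Zd)$. Its maximum over feasible $v$ is $n\{\cL(\hat\theta+d)-\cL(\hat\theta)\}$. For $k\geq1$, set $h=k/n$ and $\lambda=\min\{1,k/p\}$, and define, for feasible $v$,
\begin{align*}
P_k(d)&=\max_{v'\text{ feasible}}\Big\{\Lambda(d,v')-\frac h2|v'|^2\Big\},\\
D_k(v)&=\max_{d'}\Big\{-\Lambda(d',v)-\frac{\lambda n}2|d'|^2\Big\}=\sum_i|\hat r_i||v_i|+\frac{|Z^\tp v|^2}{2\lambda n}.
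\end{align*}
Both functions are convex, nonnegative, and zero at the origin. Their sum is a smoothed duality gap in the sense of \citet{fercoq}. We measure distance by
\[
\Delta(d,v)=n|d|+\sqrt p\,|v|+|Z^\tp v| .
\]

\begin{proposition}\label{p:eb}
Under Assumptions \ref{a:1} and \ref{a:2}, the following holds with probability at least $1-C/\ell$. For every $m\in\{p,p/2,p/4,\ldots\}$, with $k=\max\{m,\min(p,\ell^{10})\}$, every $d$, and every feasible $v$,
\[
P_k(d)+D_k(v)\leq\frac{km^2}{np}\qquad\text{implies}\qquad\Delta(d,v)\leq\ell^{23}m .
\]
\end{proposition}

The bound is cubic in $m$ down to polylogarithmic $m$, and quadratic below. These two ranges give the sublinear and geometric factors in the next section.

\section{First-order methods}\label{s:methods}

\subsection{Convergence with constant step sizes}

Subgradient descent resets each multiplier $u_i$ to $\psi(Y_i-Z_i^\tp\theta)$ at every update. Phase 2 of Algorithm \ref{alg} keeps the same primal step size, but lets scenarios with small residuals adjust their multipliers gradually. Each update uses one product with $Z$ and one with $Z^\tp$. The map $\Pi_{\cU}$ clips coordinates to $[\tau-1,\tau]$.

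\begin{algorithm}[H]
\caption{Subgradient descent followed by restarted primal--dual updates}\label{alg}
\textbf{Input:} Initial decision $\theta=\theta^{(0)}$, step size $\eta=\ell^{-2}$, and bandwidth $h_0=a\ell^2$.
\begin{algorithmic}[1]
\STATE Phase 1: repeat $\theta\leftarrow\theta-\eta\,\partial\cL(\theta)$ for $\lceil\ell^4\rceil$ updates. Then set $u_i=\psi(Y_i-Z_i^\tp\theta)$.
\FOR{$j=0,1,2,\ldots$}
\STATE Phase 2: with $N_j=\lceil\ell^{70}\min\{2^j,p\}\rceil$, perform $N_j+1$ updates
\[
\theta^+=\theta-\eta(b-Z^\tp u/n),\qquad u^+=\Pi_{\cU}\big[u+\{Y-Z(2\theta^+-\theta)\}/h_0\big].
\]
\STATE Restart from the average $(\theta,u)$ of the last $N_j$ iterates.
\ENDFOR
\end{algorithmic}
\textbf{Output:} After $T$ updates in total, the decision $\theta^{(T)}$ from which the current block started.
\end{algorithm}

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold. With probability at least $1-C/\ell$, for every initialization with $|\theta^{(0)}-\theta^*|\leq K$ and every $T\geq\lceil\ell^4\rceil$,
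\[
|\theta^{(T)}-\hat\theta|\leq\ell^C\,\frac p{nT}\,\exp\Big(-\frac T{\ell^Cp}\Big).
\]
For $T\geq\ell^{C+2}p$, the $p$ smallest absolute residuals at $\theta^{(T)}$ are those of the optimal basis.
\end{theorem}

When $p$ is a polylogarithm of $n$, the exact SAA solution is thus identified after polylogarithmically many updates. The usual step-size condition for PDHG is $\eta\|Z\|^2\leq nh_0$. Our steps exceed it by a factor of order $n/(p\ell^4)$. They are stable because each primal--dual update produces multipliers that differ from $\hat u$ in only $O(p\ell^2)$ coordinates.

\subsection{A lower bound}

Consider randomized algorithms that know $Y$ and access $Z$ only through products $Zv$ and $Z^\tp u$ with adaptively chosen vectors. Memory and all other computation are unrestricted.

\begin{theorem}\label{t:lower}
Let $\tau=1/2$ and $b=0$, and let the entries of $Y$ and $Z$ be independent standard normal variables. There is an absolute constant $c>0$ with the following property. If $p$ is sufficiently large, $p^{-c}\leq p/n\leq c$, and $1\leq T\leq p^c$, then the output $\tilde\theta$ of any algorithm using $T$ products satisfies
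\[
\Pb\Big(|\tilde\theta-\hat\theta|\geq c\,\frac p{nT}\Big)\geq1-\frac1n .
\]
\end{theorem}

This model satisfies Assumptions \ref{a:1} and \ref{a:2}(b) when $p\leq n/\ell^3$, so Theorems \ref{t:upper} and \ref{t:lower} agree up to logarithmic factors. A full-batch subgradient costs two products, as does a gradient after smoothing the scalar loss. The lower bound therefore covers accelerated, smoothed, bundle, and quasi-Newton methods built from these evaluations. It does not restrict methods that read and factor many individual rows.

\section{Conclusion}

The pinball SAA objective grows quadratically above the distance $p/n$ and cubically below it. The same distance separates logarithmic from linear first-order complexity. The growth and convergence bounds follow from the determinantal law of the optimal basis, and they involve no condition number of the sampled linear program.

Three restrictions remain. The lower bound is proved for $T$ and $n/p$ up to a small power of $p$, although we expect it to hold for $T$ up to order $p$. Assumption \ref{a:2} excludes an unperturbed linear cost combined with an intercept or discrete covariates. Scenario costs with many affine pieces, as in general recourse problems, require an extension of Theorem \ref{t:basis}.

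\appendix
\section{The optimal basis}

\subsection{Proof of Theorem \ref{t:basis}}

\textbf{Step 1. Nondegeneracy.} Since $X$ has rank $p$, a nonempty solution set contains a point whose zero residuals include $p$ independent rows $S$. Any $p+1$ zero residuals would impose a linear equation on $Y$, which has probability zero. The multipliers satisfy $X^\tp(\hat u+\beta)=q$. For each $S$ and each sign pattern outside $S$, this equation makes $\hat u_S+\beta_S$ a function of $\beta_{S^c}$. Hence $\hat u_S$ almost surely avoids the endpoints of $[\tau-1,\tau]$.

\smallskip\noindent\textbf{Step 2. Change of variables.} Fix $S$ with $X_S$ invertible and put $N=S^c$. Up to a null set, $\{B=S\}$ is parametrized bijectively by $(\theta,r_N,u_S,y_N)$, with $u_S\in(\tau-1,\tau)^p$, through
\[
Y_S=X_S\theta,\quad Y_N=X_N\theta+r_N,\quad\beta_S=y_S-u_S,\quad\beta_N=y_N-\psi(r_N),
\]
where $y_S$ is determined by $X^\tp y=q$. The Jacobian is $|\det X_S|$. With $W=X_NX_S^{-1}$, surface measure on $\{y:X^\tp y=q\}$ equals
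\[
\det(I+W^\tp W)^{1/2}\,dy_N=\det(X^\tp X)^{1/2}|\det X_S|^{-1}\,dy_N .
\]
Using surface measure for $y$, which does not depend on $S$, the density of $(\hat\theta,y,\hat u_S,\hat r_N)$ on $\{B=S\}$ is
\[
\frac{\det(X_S)^2}{\det(X^\tp X)^{1/2}}\prod_{i\in S}\rho_i(x_i)g_i(y_i-u_i)\prod_{i\notin S}\rho_i(x_i+r_i)g_i(y_i-\psi(r_i)).
\]
This proves (ii). Integrating out $u_S$ and $r_N$ leaves $\det(X_S)^2\prod_{i\in S}w_i$ times a factor free of $S$. The Cauchy--Binet formula gives the normalization in (i).\qed

\subsection{Auxiliary results}

Translate so that $\theta^*=0$ and $Y_i=\varepsilon_i$. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $M$, its constants can be chosen so that it fails with probability at most $n^{-M}$. Call the scenarios in $\cN=\{i:|Y_i|\leq1\}$ \emph{near}, and those in $\cF=\cN^c$ \emph{far}.

\begin{lemma}\label{l:sample}
There is $c_0\in(0,1)$ such that the following hold w.o.p.
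\begin{enumerate}
\item $\|Z\|\leq C\sqrt n$, and $\|Z_S\|\leq C\sqrt{p+|S|\ell}$ for every $S$.
\item For every unit $e$, at least $3c_0n$ indices $i\in\cN$ satisfy $|Z_i^\tp e|\geq c_0$.
\item For all $\theta,d$ and $h\geq0$, at most $C(nh+n|d|+p\ell)$ indices satisfy $|Y_i-Z_i^\tp\theta|\leq h+|Z_i^\tp d|$.
\item If $p\geq\ell^{10}$, then $|Z^\tp v|\geq c\sqrt p\,|v|$ whenever $v$ has at most $p\ell^{-3/2}$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $S$ and unit $e$, we have $\E\exp(|Z_Se|^2/K^2)\leq2^{|S|}$. A sphere net and a union bound give (i).

Boolean combinations of a bounded number of halfspaces in $\R^{p+1}$ have VC dimension $O(p)$. The relative deviation inequalities \citep[Theorem 5.1]{bbl} give, w.o.p.\ and for all such sets $A$,
\begin{equation}\label{e:vc}
\tfrac12n\Pb(A)-Cp\ell\leq\#\{i:(Y_i,Z_i)\in A\}\leq2n\Pb(A)+Cp\ell .
\end{equation}
The Paley--Zygmund inequality gives $\Pb(|Z_1^\tp e|\geq c)\geq c$. Parts (ii) and (iii) follow from \eqref{e:vc} and the density bounds.

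For (iv), put $s=p\ell^{-3/2}$. All $|Z_i|^2$ are at least $p/K$ w.o.p. For disjoint $S,S'$ of size at most $s$ and unit $x$, the vector $Z_{S'}^\tp x$ is independent of $Z_S$ and, by (i), has norm at most $C\sqrt p$. The exponential moment above, a net for $x$, and a union bound give $\|Z_SZ_{S'}^\tp\|\leq C\sqrt{ps\ell}=o(p)$. Averaging over bipartitions of the support of $v$ bounds the off-diagonal part of $|Z^\tp v|^2$ by $o(p)|v|^2$.
\end{proof}

As in the preprocessing of \citet{pk}, we replace the far losses by linear functions. The \emph{reduced problem} minimizes
\[
F_0(\theta)=\sum_{i\in\cN}f(Y_i-Z_i^\tp\theta)+q^\tp\theta,\qquad q=nb-\sum_{i\in\cF}\psi(Y_i)Z_i .
\]
Let $\cP_j(t)$ be the problem with scenarios $\cN\setminus\{j\}$ and linear term $q_j-tZ_j$, where $q_j=nb-\sum_{i\in\cF\setminus\{j\}}\psi(Y_i)Z_i$. The data of $\cP_j(0)$ are independent of $Z_j$. A solution of the reduced problem also solves $\cP_j(\hat u_j)$, where we set $\hat u_j=\psi(Y_j)$ for far $j$.

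\begin{lemma}\label{l:shift}
If a property of $(Z_j,\cP_j(0))$ holds w.o.p., then it holds w.o.p.\ for $(Z_j,\cP_j(t))$, $t\in\{\tau-1,\tau\}$.
\end{lemma}

\begin{proof}
Condition on $Y$, $Z_j$, and the near covariates. For the other far scenarios, condition on $Z_i$ in case (a) and on $Z_i^0$ in case (b). Then $q_j$ is Gaussian with covariance $\sigma_n^2I$, and w.o.p.\ $\sigma_n^2\geq cn$ and $|Z_j|^2\leq n$. The likelihood ratio of the shift by $tZ_j$ then has second moment at most $\exp(|Z_j|^2/\sigma_n^2)\leq C$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l:loc}
W.o.p.\ the reduced problem has a solution, and each solution satisfies $|\theta|\leq1$ and $\max_{i\leq n}|Z_i^\tp\theta|\leq1/2$. Its solutions are then exactly the SAA solutions, and $|\hat r_i|\geq1/2$ on $\cF$.
\end{lemma}

\begin{proof}
We have
\[
F_0(\theta)-F_0(0)=\Big\{nb-\sum_{i\leq n}\psi(Y_i)Z_i\Big\}^\tp\theta+\sum_{i\in\cN}|Y_i-Z_i^\tp\theta|\,\mathbb I(Y_i\text{ lies between }0\text{ and }Z_i^\tp\theta).
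\]
The vector in braces has norm at most $C\sqrt{np\ell}$ w.o.p. Let $|\theta|=\delta=C_1\sqrt{a\ell}$. By \eqref{e:vc}, at least $cn\delta$ near scenarios have $|Z_i^\tp\theta|\geq c\delta$ and $Y_i$ between $0$ and $Z_i^\tp\theta/2$. The last sum is thus at least $cn\delta^2$. For large $C_1$, convexity shows that solutions exist and have norm below $\delta$.

The same argument applies to $\cP_j(0)$. Its solution is almost surely unique because $q_j$ has a conditional density. It is independent of $Z_j$, so it satisfies $|Z_j^\tp\theta|\leq C\ell\sqrt a\leq1/2$ w.o.p. Lemma \ref{l:shift} transfers existence, uniqueness, and this bound to $t=\tau-1$ and $t=\tau$. For solutions $\theta_t$ of $\cP_j(t)$, adding two optimality inequalities gives $(t-t')Z_j^\tp(\theta_t-\theta_{t'})\geq0$. The bound therefore holds at $t=\hat u_j$. Finally, up to a constant, $n\cL\geq F_0$ with equality at the solutions of the reduced problem.
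\end{proof}

\subsection{The conditional law}\label{app:cond}

In case (a), put $\gamma=\sigma\sqrt nG_0$ and $\tilde Z=Z$. In case (b), write $\psi_i=\psi(Y_i)$ and put
\[
\gamma=-\sigma\sum_{i\in\cF}\psi_iG_i,\qquad\tilde Z_i=Z_i+\mathbb I(i\in\cF)\,\psi_i\gamma\Big/\sum_{j\in\cF}\psi_j^2 .
\]
This removes the component along $\psi_{\cF}$ from the far Gaussian vectors. In both cases $q=n\bar b-\sum_{\cF}\psi(Y_i)\tilde Z_i+\gamma$. Given $(\cN,Y_{\cF},\tilde Z)$, the vector $\gamma$ is $N(0,\sigma_n^2I)$ and independent of $Y_{\cN}$, whose entries are independent with densities between $c$ and $C$ on $[-1,1]$. W.o.p.,
\begin{equation}\label{e:tilde}
\sigma_n^2\geq cn,\qquad\|\tilde Z\|\leq C\sqrt n,\qquad\max_i|\tilde Z_i-Z_i|\leq1 .
\end{equation}
Under the first two bounds we may enlarge the probability space and write $\gamma=\gamma'-Z_{\cN}^\tp\beta$. Here the $\beta_i$ are independent $N(0,c_1)$ variables for a small constant $c_1$, and $\gamma'$ is an independent Gaussian vector. Given $(\cN,Y_{\cF},\tilde Z,\gamma')$, Theorem \ref{t:basis} applies to the reduced problem. By Lemma \ref{l:loc}, the SAA problem is nondegenerate w.o.p., with the same $\hat\theta$, $\hat u$, and $B$. Conditional statements below refer to the reduced problem.

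Let $\cG$ be generated by $(\cN,Y_{\cF},\tilde Z,\gamma',\hat\theta,y)$. For a large constant $C_0$, define
\[
\cN_0=\{i\in\cN:|y_i|\leq C_0\},\qquad\cN_1=\{i\in\cN:|y_i|\leq C_0\sqrt{\log\ell}\}.
\]
Since $|y_i|\leq1+|\beta_i|$, w.o.p.\ $|\cN\setminus\cN_0|\leq c_0n$, $|\cN\setminus\cN_1|\leq n/\ell^3$, and $\max|y_i|\leq C\sqrt\ell$. We work on the $\cG$-measurable event on which these bounds hold, together with the first two bounds in \eqref{e:tilde}, Lemma \ref{l:sample}(ii), $\max_{\cN}|Z_i|^2\leq C(p+\ell)$, and $\max_{\cN}|Z_i^\tp\hat\theta|\leq1/2$. In this subsection and Appendix \ref{app:growth}, expectations over $B$, $\hat u$, and $\hat r$ are conditional on $\cG$.

Let $g$ be the density of $\beta_i$, and let $\phi_i$ be the probability density on $[\tau-1,\tau]$ proportional to $g(y_i-\cdot)$. The denominator of $w_i$ is comparable to $g(y_i-\tau)+g(y_i-\tau+1)$, hence to the maximum of $g(y_i-\cdot)$ on that interval. Also $\log\phi_i$ is $C(1+|y_i|)$-Lipschitz. This gives three properties.
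\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $w_i\leq C$ on $\cN$ and $w_i\geq c$ on $\cN_0$. By Lemma \ref{l:sample}(ii), $\sum_{\cN_0}Z_iZ_i^\tp$ and $M=\sum_{\cN}w_iZ_iZ_i^\tp$ are at least $cnI$.
\item $w_i\phi_i\leq C$ and $\phi_i\leq C\sqrt\ell$ on $\cN$. Moreover, $\phi_i\geq c$ on $\cN_0$ and $\ell^{-1/4}\leq\phi_i\leq\ell^{1/4}$ on $\cN_1$.
\item For $i\in\cN\setminus B$, the density of $\hat r_i$ is at most $C$. If $i\in\cN_0$, it is at least $c$ on $[-1/2,1/2]$.
\end{enumerate}
The next lemma is a volume sampling calculation. Its second bound is a weighted form of a result of \citet{ab}.

\begin{lemma}\label{l:moment}
Let $\alpha_i\geq0$ be $\cG$-measurable with $w_i\alpha_i\leq\alpha$. Then
\begin{gather*}
\E\det\{I+\diag(\alpha_B)(Z_BZ_B^\tp)^{-1}\}\leq e^{C\sqrt{p\alpha}},\qquad\E\|Z_B^{-1}\|_F^2\leq Cp,\\
\E\prod_{i\in B}(1+\alpha_i)\leq\exp\Big(\frac Cn\sum_{i\in\cN}w_i\alpha_i|Z_i|^2\Big)\leq e^{Cp\alpha}.
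\end{gather*}
\end{lemma}

\begin{proof}
Let $\mathsf e_j$ denote the $j$th elementary symmetric function of the eigenvalues. Expand
\[
\det\{Z_BZ_B^\tp+\diag(\alpha_B)\}=\sum_{S\subseteq B}\det(Z_SZ_S^\tp)\prod_{i\in B\setminus S}\alpha_i .
\]
By Theorem \ref{t:basis}(i) and the Cauchy--Binet formula, the terms with $|S|=p-j$ contribute to the first expectation at most
\[
\frac{\mathsf e_{p-j}(M)}{\det M}\frac{(n\alpha)^j}{j!}=\mathsf e_j(M^{-1})\frac{(n\alpha)^j}{j!}\leq\frac{(Cp\alpha)^j}{(j!)^2}.
\]
Summation gives the first bound. The term $j=1$ with $\alpha_i=1$ gives the second. The third expectation equals $\det(M+\sum w_i\alpha_iZ_iZ_i^\tp)/\det M$. Apply $\det(I+A)\leq e^{\tr A}$, (P1), and $\|Z_{\cN}\|_F^2\leq Cnp$.
\end{proof}

In particular, $\E2^{|B\setminus\cN_1|}\leq\exp\{C(p+\ell)/\ell^3\}$, so that w.o.p.
\begin{equation}\label{e:bad}
|B\setminus\cN_1|\leq C(p/\ell^3+\ell).
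\end{equation}

\section{Growth and error bounds}\label{app:growth}

\subsection{Random barriers}

The next lemma says that independent barriers block every vector of low complexity. Its proof uses the variational method for lower tails \citep{oliveira}.

\begin{lemma}\label{l:wall}
Let $A$ be a fixed matrix of full column rank. Put $\Sigma=(A^\tp A)^{-1}$ and $H(x)=\sum_i\min\{|(Ax)_i|,(Ax)_i^2\}$. Let $W_j$ be finitely many fixed vectors. Let $\zeta_j\in\{-1,0,1\}$ be independent and take each of the values $\pm1$ with probability at least $\pi$. With probability at least $1-2e^{-k}$, every $x$ satisfies
\[
\pi\,\#\{j:|W_j^\tp x|\geq4\}\leq C\Big[\#\{j:\zeta_jW_j^\tp x\geq2\}+H(x)+k+\pi\sum_jW_j^\tp\Sigma W_j\Big].
\]
\end{lemma}

\begin{proof}
By thinning, assume that both probabilities equal $\pi$. Let $\xi$ have independent standard Laplace entries and put $\vartheta=\Sigma A^\tp\xi$, which has covariance $2\Sigma$. A Laplace variable shifted by $t$ has relative entropy $|t|+e^{-|t|}-1\leq\min\{|t|,t^2\}$. Since $x+\vartheta=\Sigma A^\tp(\xi+Ax)$, its law has relative entropy at most $H(x)$ with respect to that of $\vartheta$.

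Let $\Phi(z)=(\pi/2)\#\{j:|W_j^\tp z|\geq3\}-\#\{j:\zeta_jW_j^\tp z\geq3\}$. Independence gives $\E_\zeta e^{\Phi(z)}\leq1$. Thus $\E_\vartheta e^{\Phi(\vartheta)}\leq e^k$ with probability at least $1-e^{-k}$. The Donsker--Varadhan inequality then gives $\E_\vartheta\Phi(x+\vartheta)\leq H(x)+k$ for all $x$. With $\pi_j=\Pb(|W_j^\tp\vartheta|>1)\leq2W_j^\tp\Sigma W_j$,
\[
\E_\vartheta\Phi(x+\vartheta)\geq\frac\pi2\Big[\#\{j:|W_j^\tp x|\geq4\}-\sum_j\pi_j\Big]-\#\{j:\zeta_jW_j^\tp x\geq2\}-\sum_j|\zeta_j|\pi_j .
\]
The last sum has exponential moment at most $\exp(4\pi\sum\pi_j)$. It is therefore at most $4\pi\sum\pi_j+k$ with probability at least $1-e^{-k}$.
\end{proof}

We bound $\Sigma$ as follows. Suppose $A^\tp A$ is obtained from $A_0+tI$ by deleting $m$ of the positive rank-one terms that sum to $A_0\succ0$. Interlacing and $x/(1+x)\leq\log(1+x)$ give
\begin{equation}\label{e:trace}
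t\tr\Sigma\leq m+\log\det(I+tA_0^{-1}).
\end{equation}

\subsection{Primal growth}

Recall that $h=k/n$ and $\lambda=\min\{1,k/p\}$.

\begin{lemma}\label{l:primal}
There is a constant $R$ such that, for each $k\in[1,n/R]$, with probability at least $1-Ce^{-k}-n^{-2}$ we have $P_k(d)>\lambda kh$ whenever $|d|\geq Rh$.
\end{lemma}

\begin{proof}
By convexity it suffices to exclude $|d|=Rh$ with $P_k(d)\leq\lambda kh$. Constants in this proof do not depend on $R$. The function $P_k$ is a sum of nonnegative terms, one for each scenario. The basic terms give
\begin{equation}\label{e:huber}
P_k(d)\geq\frac12\sum_{i\in B}\min\{s_i|Z_i^\tp d|,\ (Z_i^\tp d)^2/h\}.
\end{equation}
A nonbasic scenario with $\operatorname{sign}(\hat r_j)Z_j^\tp d\geq|\hat r_j|+h$ contributes at least $h/2$.

\smallskip\noindent\textbf{Step 1. Few directions are nearly flat.} Put $t=R^{-3/2}k/h^2$. If $k\geq p$, take $A=\sqrt tI_p$. Otherwise let
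\[
I_0=\{i\in B:s_i\leq\lambda\},\qquad\omega_i=h^2\max\{\lambda^2/\max(s_i,\lambda)^2,\ \lambda\},
\]
and let $A$ consist of $\sqrt tI_p$ and the rows $Z_i^\tp/\sqrt{\omega_i}$, $i\in B\setminus I_0$. In both cases \eqref{e:huber} gives
\[
H(d)\leq2P_k(d)/(\lambda h)+t|d|^2\leq(2+\sqrt R)k .
\]
We claim that $t\tr\Sigma\leq Ck$ with probability at least $1-2e^{-k}$. This is immediate for $k\geq p$. For $k<p$, \eqref{e:trace} gives
\[
t\tr\Sigma\leq|I_0|+\log\det\{I+t\diag(\omega_B)(Z_BZ_B^\tp)^{-1}\}.
\]
The determinant is affine in each $\omega_i$, and the $\omega_i$ are independent given $B$. In its expectation we may therefore replace $\omega_i$ by its mean $\bar\omega_i$ under $\phi_i$. By (P2), $w_i\bar\omega_i\leq C\lambda h^2$. Lemma \ref{l:moment} bounds the expectation by $\exp(C\sqrt{pt\lambda h^2})\leq e^{Ck}$. It also gives $\E e^{|I_0|}\leq e^{Cp\lambda}=e^{Ck}$. Markov's inequality proves the claim.

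\smallskip\noindent\textbf{Step 2. Nonbasic breakpoints block them.} Condition on $B$ and $\hat u_B$, which fixes $A$. Put $\delta=c_0Rh/4$, so that $h\leq\delta\leq1/2$ for large $R$. Apply Lemma \ref{l:wall} to $j\in\cN_0\setminus B$, with $W_j=Z_j/\delta$ and $\zeta_j=\operatorname{sign}(\hat r_j)\mathbb I(|\hat r_j|\leq\delta)$. By (P3) we may take $\pi=c\delta$, so $\pi n$ is a constant multiple of $Rk$.

Lemma \ref{l:sample}(ii) makes the count on the left at least $2c_0n-p\geq c_0n$. The count on the right is at most $2P_k(d)/h\leq2k$. Moreover, $\sum_jW_j^\tp\Sigma W_j\leq Cn\tr\Sigma/\delta^2\leq Cn/\sqrt R$. The lemma gives $cRk\leq C\sqrt R\,k$, which is false for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:growth}(i)]
Apply Lemma \ref{l:primal} for all $k=2^jk_0\leq n/R$. For $Rk_0/n\leq\delta\leq1$, choose such a $k$ with $Rh\leq\delta<2Rh$. Since $P_k(d)\leq n\{\cL(\hat\theta+d)-\cL(\hat\theta)\}$, we obtain $\Omega(\delta)\geq\lambda h^2\geq c\min\{\delta^3/a,\delta^2\}$. Convexity covers $\delta>1$.
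\end{proof}

Every subgradient at $\hat\theta+d$ equals $-Z^\tp v/n$, where $|v_i|\leq1$ and $v$ is supported on $\{i:|\hat r_i|\leq|Z_i^\tp d|\}$. Lemma \ref{l:sample}(i) and (iii) therefore give
\begin{equation}\label{e:sub}
|\partial\cL(\hat\theta+d)|\leq C\sqrt\ell\,(|d|+a\ell).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:growth}(ii)]
For $a/(4\ell^2)\leq\delta\leq a$, \eqref{e:sub} gives $\Omega(\delta)\leq C\ell^{3/2}a\delta\leq\ell^6\delta^3/a$. Since $\Omega$ is nondecreasing, it remains to prove $\Omega(\delta)\leq C\ell^5\delta^3/a$ w.o.p.\ for each $\delta=2^j/n\leq a/(2\ell^2)$, $j\geq0$. Put $k=\ell n\delta\geq\ell$ and $\kappa=\ell k/p\leq1/2$, and define
\[
I_0=\{i\in B:s_i<\kappa\},\qquad S=B\setminus I_0,\qquad J=\{j\in\cN\setminus B:|\hat r_j|\leq\ell\delta\}.
\]
Here $p\geq2\ell^2$. By (P2), (P3), Lemma \ref{l:moment}, \eqref{e:bad}, and Chernoff bounds, w.o.p.
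\[
|J|\leq Ck,\qquad|I_0|\leq C\ell k,\qquad|I_0\cap\cN_1|\geq c\ell^{3/4}k .
\]

\noindent\textbf{Step 1. The released rows have small projections.} Let $\Pi$ project onto $\ker Z_S$, which has dimension $|I_0|$. If $j\notin B$, then $\cP_j(\hat u_j)$ is nondegenerate with the same solution, basis, and basic multipliers, and $\hat u_j\in\{\tau-1,\tau\}$. So $\Pi$ can be computed from $\cP_j(\hat u_j)$. The projection computed by the same rule from $\cP_j(0)$, set to zero if undefined, is independent of $Z_j$. Sub-Gaussian tails and Lemma \ref{l:shift} show that w.o.p.\ every $j\notin B$ satisfies
\begin{equation}\label{e:proj}
|\Pi Z_j|^2\leq C\ell\operatorname{rank}\Pi .
\end{equation}
Given $\cG$ and $S$, the probability of $I_0$ is proportional to $\det(Z_{I_0}\Pi Z_{I_0}^\tp)\prod_{I_0}w_i'$, where $w_i'=w_i\Pb_{\phi_i}(s_i<\kappa)$. These weights are at most $C\kappa$, and at least $c\kappa$ on $\cN_0$. By the Cauchy--Binet formula and (P1), index $j$ belongs to $I_0$ with probability
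\[
w_j'Z_j^\tp\Big(\sum_{i\in\cN}w_i'\Pi Z_iZ_i^\tp\Pi\Big)^{+}Z_j\leq C|Z_j|^2/n\leq1/2 .
\]
The set of near indices violating \eqref{e:proj} is determined by $\cG$ and $S$, and is disjoint from $S$. If it is nonempty, its first element is nonbasic with conditional probability at least $1/2$. Hence it is empty w.o.p., and $\|Z_{I_0}\Pi\|_F^2\leq C\ell^3k^2$.

\smallskip\noindent\textbf{Step 2. A direction with the cheap signs.} Let $V$ consist of the vectors in $\ker Z_{S\cup J}$ orthogonal to the leading $\lceil k\rceil$ right singular vectors of $Z_{I_0}\Pi$. Unit vectors $d\in V$ satisfy $|Z_{I_0}d|^2\leq C\ell^3k$, hence $|Z_{I_0}d|_1\leq C\ell^2k$. The subspace $Z_{I_0}V$ has codimension at most $Ck$ in $\R^{I_0}$.

For $i\in I_0$, let $\zeta_i=1$ if $\hat u_i$ is nearer to $\tau$ than to $\tau-1$, and $\zeta_i=-1$ otherwise. By Gordan's alternative, some unit $d\in V$ has $\zeta_iZ_i^\tp d\leq0$ for all $i\in I_0$, unless $(Z_{I_0}V)^\perp$ meets the open orthant with signs $\zeta$. That subspace meets at most $\sum_{i\leq Ck}\binom{|I_0|}{i}\leq(C\ell)^{Ck}$ open orthants. Given $(\cG,B,I_0,J)$, the signs are independent, and by (P2) each value has probability at least $\ell^{-1/2}/2$ on $\cN_1$. Every pattern thus has probability at most $\exp(-c\ell^{1/4}k)$, and $d$ exists w.o.p.

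\smallskip\noindent\textbf{Step 3. The cost of the move.} Choose $d$ as a measurable function of $(Z_S,Z_{I_0},Z_J,\zeta)$. For $j\notin B\cup J$ it can be computed from $\cP_j(\hat u_j)$. As in Step 1, Lemma \ref{l:shift} gives $|Z_j^\tp d|\leq\ell$ for all such $j$ w.o.p. No nonbasic residual then changes sign between $\hat\theta$ and $\hat\theta+\delta d$. Therefore
\[
\Omega(\delta)\leq\frac\delta n\sum_{i\in I_0}s_i|Z_i^\tp d|\leq\frac{C\delta\kappa\ell^2k}n=\frac{C\ell^5\delta^3}a.\qedhere
\]
\end{proof}

\subsection{Dual growth and the error bound}

\begin{lemma}\label{l:dual}
Let $\ell^{10}\leq k\leq p$. W.o.p., every feasible $v$ with $D_k(v)\leq\lambda kh$ satisfies $|v|\leq C\ell^8\lambda\sqrt p$.
\end{lemma}

\begin{proof}
Let $J=\{j\in\cN\setminus B:|\hat r_j|\leq h\}$, so that $|J|\leq Ck$ w.o.p. The bound on $D_k$ gives
\begin{equation}\label{e:dual}
|Z^\tp v|\leq2\lambda k,\qquad\sum_{j\notin B\cup J}|v_j|\leq\lambda k .
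\end{equation}
Thus $|v|^2\leq|v|_1\leq Cp$, which settles the case $\lambda>\ell^{-8}$. For $\lambda\leq\ell^{-8}$, convexity reduces the claim to excluding $|v|=\ell^8\lambda\sqrt p$.

\smallskip\noindent\textbf{Step 1. Few directions are nearly flat.} Put $t=\ell^{-12}/\lambda$. Let $\omega_j=\lambda^2h^2/\max(|\hat r_j|,h)^2$ for $j\in\cN\setminus B$, and $\omega_j=4\lambda^2h^2$ for $j\in\cF$. Let $A$ consist of $\sqrt tI_n$, the matrix $\tilde Z^\tp/(\lambda\sqrt k)$, and the rows $e_j^\tp/\sqrt{\omega_j}$ for $j\notin B\cup J$. By \eqref{e:tilde} and \eqref{e:dual}, $|\tilde Z^\tp v|\leq3\lambda k$. Hence $H(v)\leq\ell^4k+9k+k$.

Let $A_0=\tilde Z\tilde Z^\tp/(\lambda^2k)+\sum_{j\notin B}e_je_j^\tp/\omega_j$. Then $\det A_0=(\lambda^2k)^{-p}\det(Z_B)^2\prod\omega_j^{-1}$, and the matrix determinant lemma gives
\[
\det(I+tA_0^{-1})=\frac{\prod_{j\notin B}(1+t\omega_j)}{\det(Z_B)^2}\det\Big(t\lambda^2kI+Z_B^\tp Z_B+\sum_{j\notin B}\frac{t\omega_j}{1+t\omega_j}\tilde Z_j\tilde Z_j^\tp\Big).
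\]
This expression is affine in each $\omega_j$. Given $B$, the $\omega_j$ are independent, and (P3) bounds the mean of $t\omega_j$ by $C\lambda h$. The mean of the determinant given $B$ is therefore at most $e^{C\lambda k}\det\{I+C\lambda k(Z_BZ_B^\tp)^{-1}\}$. By Lemma \ref{l:moment}, its overall mean is at most $e^{Ck}$. Markov's inequality and \eqref{e:trace} give $t\tr\Sigma\leq Ck$ w.o.p.

\smallskip\noindent\textbf{Step 2. The bounds on basic multipliers block them.} Condition on $B$ and $\hat r_{\cN}$, which fixes $A$. Put $\delta=\ell^7\lambda\leq1/\ell$. For $i\in B\cap\cN_1$, let $W_i=e_i/\delta$. Let $\zeta_i=1$ if $\hat u_i\geq\tau-\delta$, $\zeta_i=-1$ if $\hat u_i\leq\tau-1+\delta$, and $\zeta_i=0$ otherwise. By (P2), Lemma \ref{l:wall} applies with $\pi=\delta/\ell$. Feasibility gives $\zeta_iv_i\leq\delta$, so the count on its right side is zero. Hence, w.o.p.,
\[
\#\{i\in B\cap\cN_1:|v_i|\geq4\delta\}\leq C\{\ell^4k/\pi+k/(t\delta^2)\}\leq Cp/\ell^2 .
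\]

\noindent\textbf{Step 3. A nearly sparse vector is far from the kernel.} Let $S$ consist of these indices, $B\setminus\cN_1$, $J$, and the nonbasic indices with $|v_j|>\lambda$. By \eqref{e:bad} and \eqref{e:dual}, $|S|\leq Cp/\ell^2$. The part of $v$ on $B\setminus S$ has norm at most $4\delta\sqrt p=4|v|/\ell$. The part outside $B\cup S$ has entries at most $\lambda$ and $\ell_1$ norm at most $\lambda p$. It is thus a convex combination of $p$-sparse vectors of norm at most $\lambda\sqrt p\leq|v|/\ell$. Lemma \ref{l:sample}(i) and (iv) give
\[
|Z^\tp v|\geq c\sqrt p\,(1-5/\ell)|v|-C\sqrt{p\ell}\,|v|/\ell\geq c\ell^8k,
\]
which contradicts \eqref{e:dual}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:eb}]
In all cases $|Z^\tp v|^2\leq2\lambda nD_k(v)\leq2m^2$. If $m>\ell^{10}$, then $k=m$ and $km^2/(np)=\lambda kh$. Lemmas \ref{l:primal} and \ref{l:dual} give $n|d|\leq Rm$ and $\sqrt p\,|v|\leq C\ell^8m$. There are $O(\ell)$ such values of $m$.

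For the remaining values, we claim that with probability at least $1-C/\ell$,
\begin{equation}\label{e:small}
\|Z_B^{-1}\|_F\leq\sqrt{p\ell},\qquad|Z_B^{-1}e_i|\leq\ell^2p\,s_i\ \ (i\in B),\qquad1+|Z_B^{-\tp}Z_j|\leq\ell^2n\sqrt p\,|\hat r_j|\ \ (j\notin B).
\end{equation}
The first bound follows from Lemma \ref{l:moment} and Markov's inequality. It implies $\sum_i|Z_B^{-1}e_i|\leq p\sqrt\ell$ and $\sum_{j\in\cN}(1+|Z_B^{-\tp}Z_j|)\leq Cn\sqrt{p\ell}$. Union bounds using (P2) and (P3) give the second bound, and the third for near $j$. For far $j$, use $|\hat r_j|\geq1/2$ and $|Z_j|\leq\sqrt n$.

Write $d=Z_B^{-1}(Z_Bd)$, and split $B$ according to which term attains the minimum in \eqref{e:huber}. Write also $v_B=Z_B^{-\tp}(Z^\tp v-\sum_{j\notin B}v_jZ_j)$. Then \eqref{e:small} gives
\[
|d|\leq\sqrt{2p\ell hP_k(d)}+2\ell^2pP_k(d),\qquad|v|\leq\sqrt{2p\ell\lambda nD_k(v)}+\ell^2n\sqrt p\,D_k(v).
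\]
Both $n|d|$ and $\sqrt p\,|v|$ are therefore at most $\sqrt{2\ell}\,km+2\ell^2km^2$. Since $m\leq k\leq\ell^{10}$, this is at most $3\ell^{22}m$.
\end{proof}

\section{First-order methods}

\subsection{Proof of Theorem \ref{t:upper}}

Work on the events of Lemmas \ref{l:sample} and \ref{l:loc}, Proposition \ref{p:eb}, \eqref{e:small}, and Theorem \ref{t:growth} with $k_0=\ell$.

\smallskip\noindent\textbf{Step 1. Phase 1.} For $|d|\leq K+1$, Theorem \ref{t:growth}(i) gives $\cL(\hat\theta+d)-\cL(\hat\theta)\geq c|d|^2-Ca^2\ell^2$. By convexity and \eqref{e:sub}, an update satisfies $|d^+|^2\leq(1-c\eta)|d|^2+C\eta a^2\ell^2$. The ball is therefore invariant, and Phase 1 ends with $|d|\leq Ca\ell$. The corresponding $v$ has at most $Cp\ell$ nonzero entries, so $\Delta(d,v)\leq Cp\ell^{3/2}\leq p\ell^{7/4}$.

\smallskip\noindent\textbf{Step 2. The one-step inequality.} For $z=(d,v)$, define
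\[
\|z\|^2=n^2|d|^2+p|v|^2,\qquad Q(z)=\frac n\eta|d|^2+h_0|v|^2+2v^\tp Zd=\frac{\ell^2}n\|z\|^2+2v^\tp Zd .
\]
Call $v$ \emph{sparse} if it has $O(p\ell^2)$ nonzero entries. For sparse $v$, Lemma \ref{l:sample}(i) gives $|Z^\tp v|\leq C\ell^{3/2}\sqrt p\,|v|$, and hence $Q(z)=\{1+O(\ell^{-1/2})\}\ell^2\|z\|^2/n$. The form $Q$ need not be positive on other vectors.

The primal update and the projection inequality give, for feasible $v'$,
\begin{gather*}
Z^\tp v^+=\frac n\eta(d^+-d)+Z^\tp(v^+-v),\\
(v'-v^+)^\tp(\hat r-Zd^+)\leq(v'-v^+)^\tp\{h_0(v^+-v)+Z(d^+-d)\}.
\end{gather*}
Multiply the first relation by $(d'-d^+)^\tp$ and add the second. With $z'=(d',v')$, polarization yields
\begin{equation}\label{e:step}
\Lambda(d^+,v')-\Lambda(d',v^+)\leq\tfrac12\{Q(z'-z)-Q(z'-z^+)-Q(z^+-z)\}.
\end{equation}

\noindent\textbf{Step 3. Containment and sparsity.} If $|\hat r_i|>h_0+|Z_i^\tp(2d^+-d)|$, clipping gives $v_i^+=0$ whatever the value of $v_i$. By Lemma \ref{l:sample}(iii), $v^+$ is sparse, with a uniform constant, whenever $n|2d^+-d|\leq p\ell^2$.

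Let a block start at $z^0$ with $\Delta(z^0)\leq\delta\leq p\ell^{7/4}$. Then $n|d^1|\leq n|d^0|+\eta|Z^\tp v^0|\leq\delta$, so the support $S$ of $v^1$ has size $O(p\ell^2)$. Since $\hat u=\Pi_{\cU}(\hat u+\hat r/h_0)$ and clipping is nonexpansive,
\[
\sqrt p\,|v^1|\leq\sqrt p\,|v^0|+\sqrt p\,|Z_S(2d^1-d^0)|/h_0\leq2\delta .
\]
Hence $\|z^1\|\leq3\delta$. Suppose $v^t$ is sparse and $Q(z^t)\leq Q(z^1)$. Then $\|z^t\|\leq4\delta$ and $n|d^{t+1}-d^t|=\eta|Z^\tp v^t|\leq\delta$, so $v^{t+1}$ is sparse. At $z'=0$ the left side of \eqref{e:step} is nonnegative, and $Q(z^{t+1}-z^t)\geq0$. Therefore $Q(z^{t+1})\leq Q(z^t)$, which closes the induction.

\smallskip\noindent\textbf{Step 4. Each block halves the distance bound.} Let $\bar z$ be the average of $z^2,\ldots,z^{N+1}$. Summing \eqref{e:step} gives, for sparse feasible $v'$ and any $d'$,
\[
\Lambda(\bar d,v')-\Lambda(d',\bar v)\leq\frac{Q(z'-z^1)}{2N}\leq\frac{2\ell^2}{nN}(\|z'\|^2+9\delta^2).
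\]
The maximizer in $P_k(\bar d)$ is supported on $\{i:|\hat r_i|\leq|Z_i^\tp\bar d|\}$ and is thus sparse. For $k\leq p$ and $N\geq4\ell^2p/k$, the penalties in $P_k$ and $D_k$ absorb the term in $\|z'\|^2$. Hence
\[
P_k(\bar d)+D_k(\bar v)\leq18\ell^2\delta^2/(nN).
\]
In block $j$, take $\delta=2^{-j}p\ell^{7/4}$, and choose $m$ in Proposition \ref{p:eb} with $\delta/4<\ell^{23}m\leq\delta/2$. Then $p/k\leq4\ell^{85/4}\min\{2^j,p\}$, so $N_j\geq288\ell^{48}p/k$. The last display is then at most $km^2/(np)$, and Proposition \ref{p:eb} gives $\Delta(\bar z)\leq\delta/2$. By induction, block $j$ starts with $|d|\leq2^{-j}a\ell^{7/4}$.

\smallskip\noindent\textbf{Step 5. The iteration count.} During block $j$ we have $T\leq C\ell^{70}\min\{2^j,p\}(1+i)$, where $i=(j-\log_2p)_+$. Thus
\[
2^{-j}\leq\frac{C\ell^{70}(1+i)2^{-i}}T\leq\frac{C\ell^{70}}Te^{-(1+i)/2}\leq\frac{C\ell^{70}}T\exp\Big(-\frac{cT}{\ell^{70}p}\Big),
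\]
which proves the rate. By \eqref{e:small}, nonbasic residuals have absolute value at least $1/(\ell^2n\sqrt p)$. Also $\max_i|Z_i|\leq\sqrt n$. An error below $n^{-3}$ therefore identifies $B$.\qed

\subsection{Proof of Theorem \ref{t:lower}}

We expose the Gaussian matrix one query at a time, as in lower bounds for the estimation error of first-order methods \citep{cmw,mw}. Near-optimality will force two approximate identities, and the order of the queries limits how fast they can be met. The resulting recursion is the correlation recursion of approximate message passing \citep{dm}.

Write $F(\theta)=|Y-Z\theta|_1/n=2\cL(\theta)$ and $L=T/a$. Let $\epsilon=L^{-C_2}$ for a large absolute constant $C_2$. The symbol $O_*(x)$ denotes a quantity of norm at most $L^Cx$, where $C$ is absolute and does not depend on $C_2$. All concentration statements below hold w.o.p.

\smallskip\noindent\textbf{Step 1. Extending the algorithm.} We may assume that round $t$ queries $Z^\tp u_t$ and then $Zv_t$, that each of the sequences $(u_t)$ and $(v_t)$ is orthonormal, and that $\tilde\theta\in\operatorname{span}(v_1,\ldots,v_{T+1})$. Continue with projected subgradient descent on the ball of radius $ca/T$ about $\tilde\theta$. The function $F$ is $3$-Lipschitz. If the ball contains a minimizer, then after $N\leq T+C\epsilon^{-2}$ rounds we obtain a point $\theta=\sum_{t\leq N}\alpha_tv_t$ of the ball with $F(\theta)\leq\min F+\epsilon$. In particular $|\alpha_{>T+1}|\leq ca/T$. We show that every $\epsilon$-optimal point in the span has $|\alpha_{>T+1}|\geq c_2a/(T+2)$ for an absolute $c_2>0$.

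Take $c$ so small that $N\sqrt{\ell/p}\leq\epsilon$. For small $a$, a sphere net gives $|Z\theta|_1\geq n|\theta|/2$ for all $\theta$. Hence $\epsilon$-optimal points have $|\alpha|\leq C$.

\smallskip\noindent\textbf{Step 2. Independent Gaussian vectors.} Given the past, the component of $Z^\tp u_t$ orthogonal to $v_1,\ldots,v_{t-1}$ is standard Gaussian on that orthogonal complement. So is the component of $Zv_t$ orthogonal to $u_1,\ldots,u_t$. Complete them with independent Gaussian components to vectors $h_t\in\R^p$ and $g_t\in\R^n$. Then $Y,h_1,g_1,h_2,\ldots$ are independent standard Gaussian vectors. The vector $u_t$ is chosen before $h_t$ is revealed, and $v_t$ before $g_t$. Thus $u_s^\tp g_t$ for $s\leq t$ and $h_s^\tp v_t$ for $s>t$ are standard normal, and all are $O(\sqrt\ell)$. Also
\[
Zv_t=g_t+\sum_{s\leq t}u_s(h_s^\tp v_t-u_s^\tp g_t).
\]
Let $U$, $G$, and $H$ have columns $u_t$, $g_t$, and $h_t/\sqrt p$. With $\kappa=\sqrt a\,H^\tp\theta$, we obtain
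\begin{equation}\label{e:rep}
Z\theta/\sqrt n=G\alpha/\sqrt n+U\kappa+O_*(\epsilon),\qquad H^\tp H=I+O_*(\epsilon).
\end{equation}

\noindent\textbf{Step 3. The optimal value.} Let $\xi\sim N(0,1)$ and define $\omega$ by $\Pb(|\xi|\leq\omega)=a$. Let $\chi$ clip to $[-\omega,\omega]$, acting coordinatewise on vectors, and put $\nu=\E\chi(\xi)^2$. Then $\omega\asymp a$, $\nu\asymp a^2$, $\E\xi\chi(\xi)=a$, and $\E|\xi-\chi(\xi)|=(a-\nu)/\omega$. Define
\[
\sigma_*^2=\frac\nu{a-\nu},\qquad\rho_*^2=1+\sigma_*^2,\qquad F_*=\frac{\sqrt{a(a-\nu)}}\omega .
\]
Let $u$ range over $[-1,1]^n$ and $\theta$ over the sphere of radius $\sigma_*$. Gordon's comparison inequality, which holds for arbitrary compact sets \citep{gordon,toh}, gives
\[
\Pb\Big(\max_u\min_\theta u^\tp(Y-Z\theta)>s\Big)\leq2\Pb\Big(\max_u\min_\theta\{u^\tp Y-|\theta|g^\tp u-|u|h^\tp\theta\}\geq s\Big)
\]
for all $s$, where $g,h$ are independent standard Gaussian vectors. A dual solution has $Z^\tp u=0$, so the value on the left is at least $n\min F$. With $x=(Y-\sigma_*g)/\rho_*$, the value on the right is at most
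\[
\rho_*|x-\chi(x)|_1+\sqrt n\,(\rho_*|\chi(x)|-\sigma_*|h|)_+ .
\]
Since $\rho_*^2\nu=a\sigma_*^2$, concentration gives $\min F\leq F_*+O_*(\epsilon)$.

\smallskip\noindent\textbf{Step 4. Near-optimal points satisfy two identities.} Put $\rho=(1+|\alpha|^2)^{1/2}$ and $x=(Y-G\alpha)/\rho$. For fixed $\alpha$ this vector is standard Gaussian. For scalars, strong convexity in $y$ gives
\[
|x_i-y|+\frac{y^2}{2\omega}\geq\frac{x_i\chi(x_i)-\chi(x_i)^2/2}\omega+\frac{\{y-\chi(x_i)\}^2}{2\omega}.
\]
The first term on the right is $1$-Lipschitz in $x_i$ and has mean $(a-\nu/2)/\omega$. Gaussian concentration and a net show that its average is within $O_*(\epsilon)$ of this mean, uniformly over $|\alpha|\leq C$. Take $y=\sqrt n(U\kappa)_i/\rho$, average over $i$, and use \eqref{e:rep}. This gives
\[
2\rho\omega\{F(\theta)-F_*\}\geq(\rho\sqrt{a-\nu}-\sqrt a)^2+(a|\alpha|^2-|\kappa|^2)+|U\kappa-\rho\chi(x)/\sqrt n|^2-O_*(\epsilon).
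\]
The middle term equals $|\sqrt a\,\theta-H\kappa|^2+O_*(\epsilon)$. By Step 3, every $\epsilon$-optimal point in the span satisfies, up to errors $O_*(\sqrt\epsilon)$,
\begin{equation}\label{e:rigid}
\sqrt a\,\theta=H\kappa,\qquad U\kappa=\rho\chi(x)/\sqrt n,\qquad\text{and also}\quad a|\alpha|^2=\rho^2\nu .
\end{equation}

\noindent\textbf{Step 5. Progress in one round.} Let $y_t=|\alpha_{>t}|^2/\rho^2$. Let $\Gamma(s)=\E\chi(\xi)\chi(\xi')$ for standard normal variables with correlation $s$, so that $\Gamma(1)=\nu$. Project the first identity in \eqref{e:rigid} on $v_1,\ldots,v_t$. The later columns of $H$ are nearly orthogonal to these vectors by Step 2. Hence
\[
a|\alpha_{\leq t}|^2\leq|\kappa_{\leq t}|^2+O_*(\sqrt\epsilon).
\]
For fixed $\alpha$, let $\mu_t$ be the mean of $\chi(x)$ given $Y,g_1,\ldots,g_{t-1}$. The vectors $g_t,\ldots,g_N$ are independent of these variables and $u_1,\ldots,u_t$ jointly. Gaussian concentration and a net give, uniformly over $|\alpha|\leq C$ and $s\leq t\leq N$,
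\[
|u_s^\tp\{\chi(x)-\mu_t\}|\leq C\sqrt{N\ell},\qquad|\mu_t|^2/n=\Gamma(1-y_{t-1})+O_*(\epsilon).
\]
Projecting the second identity on $u_1,\ldots,u_t$ therefore gives $|\kappa_{\leq t}|^2\leq\rho^2\Gamma(1-y_{t-1})+O_*(\sqrt\epsilon)$. Subtracting from the last relation in \eqref{e:rigid} yields
\[
y_t\geq\Psi(y_{t-1})-O_*(\sqrt\epsilon),\qquad\Psi(y)=\{\Gamma(1)-\Gamma(1-y)\}/a .
\]
For $0\leq s<1$, Gaussian integration by parts gives $\Gamma'(s)=\Pb(|\xi|\leq\omega,|\xi'|\leq\omega)$. This is at least $a-C\sqrt{1-s}$, since $\xi+\xi'$ has a bounded density and is independent of $\xi-\xi'$. Thus $\Psi$ is increasing and $\Psi(y)\geq y-C_3y^{3/2}/a$.

Let $m_t=c_2^2a^2/(t+1)^2$ with $c_2\leq1/(4C_3)$ small. Then $y_0=\nu/a+O_*(\sqrt\epsilon)\geq m_0$. For $1\leq t\leq T+1$,
\[
\Psi(m_{t-1})-m_t\geq\frac{m_{t-1}}{4t}\geq\frac{c_2^2}{32L^3},
\]
which exceeds the error $O_*(\sqrt\epsilon)$ when $C_2$ is large. Induction gives $y_{T+1}\geq m_{T+1}$, so $|\alpha_{>T+1}|\geq c_2a/(T+2)$. For $c<c_2/3$, the ball in Step 1 therefore contains no minimizer.\qed

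\begin{thebibliography}{99}\small
\bibitem[Aldous and Percus(2003)]{aldous} D.~Aldous and A.~G. Percus. Scaling and universality in continuous length combinatorial optimization. \emph{Proceedings of the National Academy of Sciences}, 100:11211--11215, 2003.
\bibitem[Applegate et~al.(2023)]{applegate} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming}, 201:133--184, 2023.
\bibitem[Avron and Boutsidis(2013)]{ab} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM Journal on Matrix Analysis and Applications}, 34:1464--1499, 2013.
\bibitem[Boucheron et~al.(2005)]{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem[Celentano et~al.(2020)]{cmw} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. In \emph{Conference on Learning Theory}, 2020.
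\bibitem[Chambolle and Pock(2011)]{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{Journal of Mathematical Imaging and Vision}, 40:120--145, 2011.
\bibitem[Chen et~al.(2026)]{chen} X.~Chen, O.~Fu, J.~Tu, and Y.~Zhang. Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534, 2026.
\bibitem[Donoho and Montanari(2016)]{dm} D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields}, 166:935--969, 2016.
\bibitem[Dyer et~al.(1986)]{dfm} M.~E. Dyer, A.~M. Frieze, and C.~J.~H. McDiarmid. On linear programs with random costs. \emph{Mathematical Programming}, 35:3--16, 1986.
\bibitem[Fercoq(2023)]{fercoq} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. \emph{Open Journal of Mathematical Optimization}, 4, 2023.
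\bibitem[Gordon(1988)]{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, pages 84--106. Springer, 1988.
\bibitem[Knight(2008)]{knight} K.~Knight. Asymptotics of the regression quantile basic solution under misspecification. \emph{Applications of Mathematics}, 53:223--234, 2008.
\bibitem[Koenker and Bassett(1978)]{kb} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46:33--50, 1978.
\bibitem[Montanari and Wu(2024)]{mw} A.~Montanari and Y.~Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. \emph{Information and Inference}, 13, 2024.
\bibitem[Oliveira(2016)]{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.
\bibitem[Portnoy and Koenker(1997)]{pk} S.~Portnoy and R.~Koenker. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. \emph{Statistical Science}, 12:279--300, 1997.
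\bibitem[Thrampoulidis et~al.(2015)]{toh} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. In \emph{Conference on Learning Theory}, 2015.
\bibitem[Xiong(2025)]{xiong} Z.~Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.
\bibitem[Xiong and Freund(2026)]{xf} Z.~Xiong and R.~M. Freund. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097, 2026.
\end{thebibliography}
\end{document}
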